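# A short proof of finite convergence for D² branch-and-cut with continuous first-stage variables and a modified multiplier rule

Claude

*Autonomous unpublished manuscript*

**Abstract** Ntaimo and Sen state that their D²-CBAC algorithm solves two-stage stochastic mixed-binary programs with continuous first-stage variables in finitely many steps. This paper proves finite convergence after one substantive change to the algorithm, namely the rule that selects the cut multipliers. The proof assumes finitely many scenarios, a polyhedral first stage, relatively complete recourse, the existence of an optimum and best-bound node selection. It uses only linear programming duality and the finiteness of the vertex set of a polyhedron. Some change is needed: with the box-normalized cut-generating program, the algorithm never stops on an instance with one scenario and one binary variable.

**Keywords** stochastic programming · disjunctive decomposition · branch-and-cut · exact penalty

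## 1 Introduction

A two-stage stochastic mixed-integer program (SMIP) with mixed-binary recourse has the form

$$v^*=\min_{x\in X}\; c^\top x+\sum_{\omega\in\Omega}p_\omega f(x,\omega), \tag{1}$$

where scenario $\omega$ has probability $p_\omega>0$ and

$$f(x,\omega)=\min\{q(\omega)^\top y : Wy\ge r(\omega)-T(\omega)x,\ y\ge 0,\ y_1,\dots,y_m \text{ binary}\}. \tag{2}$$

Any further components of $y$ are continuous. We call the inequalities $Wy\ge r(\omega)-T(\omega)x$ the *original rows*, and we include $-y_j\ge-1$, $j\le m$, among them. The assumptions are as follows.

**(A1)** There are finitely many scenarios.

**(A2)** $X=\{x\ge 0: Ax\ge b\}$.

**(A3)** Problem (2) is feasible for every $(x,\omega)\in X\times\Omega$.

**(A4)** Problem (1) has an optimal solution, of finite value $v^*$.

Assumptions (A1)–(A3) are those of Ntaimo and Sen [9], and any claim of termination at an optimum presupposes (A4). The set $X$ may be unbounded, the data may be irrational, and $f$ may be discontinuous.

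The D²-CBAC algorithm of [9] combines Benders decomposition [4] with the disjunctive decomposition (D²) cuts of Sen and Higle [11]. The right-hand side of such a cut is the minimum of two affine functions of $x$, and the algorithm branches on which of them is smaller. Theorem 2 of [9] asserts finite termination at an optimum. Its proof invokes the sequential convexification theorem of Balas [2], and it infers that there are finitely many right-hand sides because there are finitely many disjunction variables.

That inference fails, because the multipliers depend on the continuous first-stage iterate. Indeed, with the cut-generating program (5) below, the assertion itself is false (Proposition 2). We therefore do not prove the theorem for the algorithm as printed. We prove its conclusion, for the whole problem class and with tolerance zero allowed, when the multipliers are chosen by a different rule (Theorem 1). The form of the cuts, their sharing among scenarios, the optimality cuts and the branching are those of [9]. The proof never describes a convex hull and needs no convergence result for the D² algorithm.

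The ingredients have precedents. Ordering the binary variables, and deriving each cut only from cuts that precede it in this order, is the device of Jeroslow [5] and of Balas, Ceria and Cornuéjols [3]. Lemma 1 is the classical exact penalty argument of Raghavachari [10]. Linear distances to a binary vector appear in the cuts of Laporte and Louveaux [7], and disjunctions between dual bounds on the recourse cost appear in Sen and Sherali [12]. Zhang and Sun [15] use exact penalties within stochastic decomposition.

Other methods that allow a continuous first stage include the branch-and-bound algorithms of [1] (for pure integer recourse), [13] and [8], the scaled cuts of [6], and generalized dual decomposition [14]. They use different cuts or partitions. We know of no convergence argument for D²-CBAC other than that of [9].

Section 2 recalls D² cuts and proves the penalty lemma. Section 3 describes the nodes and the multiplier rule, and Section 4 gives the algorithm and its convergence proof. Section 5 contains the counterexample, and Section 6 concludes.

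## 2 Preliminaries

An inequality in $(x,y)$, possibly depending on $\omega$, is *valid* on $X'\subseteq X$ if it holds whenever $x\in X'$ and $y$ is feasible in (2) at $(x,\omega)$. Let $W'y\ge\rho'(x,\omega)$ be a system that is valid on $X'$, with $\rho'$ affine in $x$. Take an index $j\le m$, vectors $\lambda_0,\lambda_1\ge0$, scalars $\mu_0,\mu_1\ge0$ and a vector $\pi$ such that

$$\pi\ge W'^\top\lambda_0-\mu_0e_j,\qquad \pi\ge W'^\top\lambda_1+\mu_1e_j. \tag{3}$$

Define the *pieces* $\ell_0=\lambda_0^\top\rho'$ and $\ell_1=\lambda_1^\top\rho'+\mu_1$. Multiplying (3) by a feasible $y$ shows that $\pi^\top y\ge\ell_h(x,\omega)$ when $y_j=h$. Hence

$$\pi^\top y\ \ge\ \pi_0(x,\omega):=\min\{\ell_0(x,\omega),\ell_1(x,\omega)\} \tag{4}$$

is valid on $X'$. This is a *D² cut of index $j$*, and we identify it with the tuple $(j,\pi,\ell_0,\ell_1)$.

The cut enters the scenario linear programs (LPs) with $\pi_0(\cdot,\omega)$ replaced by an affine minorant $\pi_c(\cdot,\omega)$ on $X'$. In [9, 11] an auxiliary LP supplies this minorant, but any choice will do here. One always exists: since $x\ge0$, we may take the coefficientwise minimum of the two pieces.

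In [9] the multipliers come from the C³-SLP, problem (18) of [11]. Given an iterate $\bar x$, scenario LP solutions $y(\omega)$ and a system $W'y\ge\rho'$ containing the original rows, this program is

$$\begin{aligned}\max\ &\textstyle\sum_\omega p_\omega\,(\theta_\omega-\pi^\top y(\omega))\\ \text{s.t. }&(3),\quad \lambda_h,\mu_h\ge0,\quad \theta_\omega\le\ell_h(\bar x,\omega)\quad(h=0,1;\ \omega\in\Omega),\\ &\|\pi\|_\infty\le1,\quad \|\theta\|_\infty\le1.\end{aligned} \tag{5}$$

The program is not displayed in [9], and we have restated it from memory. It agrees with the multipliers reported in the example of [9]. Our negative result concerns (5) as displayed, and our positive result does not use it.

Finally, let $P$ be the polyhedron of all $z=(x,(y(\omega))_{\omega\in\Omega})$ such that $x\in X$ and each $y(\omega)\ge0$ satisfies the original rows. On $P$ define

$$C(z)=c^\top x+\sum_\omega p_\omega\, q(\omega)^\top y(\omega),\qquad D(z)=\sum_\omega p_\omega\sum_{j\le m}\min\{y_j(\omega),1-y_j(\omega)\}.$$

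The function $D$ is concave and nonnegative. It vanishes exactly where the binary restrictions hold, and at such points $C\ge v^*$.

**Lemma 1** *Under (A1)–(A4) there is $M^*\ge0$ such that $C+M^*D\ge v^*$ on $P$.*

*Proof* Each of the finitely many vertices of $P$ has $C\ge v^*$ or $D>0$. So some $M^*\ge0$ works at all vertices, and by concavity on their convex hull.

Since $P$ lies in the nonnegative orthant, each of its points is a point of this hull plus a recession direction $u$. The components of $u$ that belong to binary variables are zero, so adding $u$ does not change $D$. Also $C(u)\ge0$, since otherwise moving along $u$ from a point with $D=0$ would make (1) unbounded. ∎

As $D$ is bounded, $C$ is bounded below on $P$. Consequently the LP relaxation of (2) is bounded below for every $(x,\omega)\in X\times\Omega$.

## 3 The Branch-and-Bound Approach

### 3.1 Nodal problems and branching

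A node $t$ carries a polyhedron $X_t\subseteq X$, a set of optimality cuts, and a system $W_ty\ge\rho_t(x,\omega)$ that is valid on $X_t$. The system consists of the original rows and one row for each D² cut of the node. The scenario LPs are

$$f_t(x,\omega)=\min\{q(\omega)^\top y: W_ty\ge\rho_t(x,\omega),\ y\ge0\}. \tag{6}$$

At $\bar x\in X_t$ they are bounded below, and they are feasible by (A3) and validity. Optimal vertices $\psi(\omega)$ of their dual polyhedra give the *optimality cut*

$$\eta\ge\sum_\omega p_\omega\,\psi(\omega)^\top\rho_t(x,\omega). \tag{7}$$

By duality, its right-hand side equals $\sum_\omega p_\omega f_t(\bar x,\omega)$ at $\bar x$ and is at most $\sum_\omega p_\omega f(x,\omega)$ throughout $X_t$. The master program

$$v_t=\min\{c^\top x+\eta : x\in X_t,\ (x,\eta)\text{ satisfies the optimality cuts of }t\} \tag{8}$$

therefore bounds the objective of (1) from below on $X_t$. We put $v_t=\infty$ if $X_t$ is empty.

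*Branching* on a pair consisting of a cut (4) and a scenario $\omega$ replaces $t$ by two copies of it, with regions

$$X_t\cap\{x:\ell_0(x,\omega)\le\ell_1(x,\omega)\}\quad\text{and}\quad X_t\cap\{x:\ell_1(x,\omega)\le\ell_0(x,\omega)\}.$$

The right-hand side of the cut in scenario $\omega$ becomes $\ell_0$ in the first copy and $\ell_1$ in the second. In each it equals $\pi_0(\cdot,\omega)$ on the new region, so validity is preserved.

A pair formed by a cut of $t$ and a scenario is *pending* if no ancestor of $t$ has branched on it. A cut of $t$ is *settled* if none of its pairs is pending. Thus, in every scenario, the right-hand side of a settled cut is one of its two pieces and equals $\pi_0$ on $X_t$.

Criterion (6) of [9] branches on a pair that maximizes $p_\omega(\pi_0-\pi_c)$ at the master solution. We allow any pending pair, and in particular one chosen by that criterion.

### 3.2 Choosing the multipliers

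Fix a node $t$, a point $\bar x\in X_t$, a scenario $\omega$ and a number $M>0$. For a binary string $\sigma$ of length $i\le m$, let

$$d_\sigma(y)=\sum_{k\le i:\ \sigma_k=0}y_k+\sum_{k\le i:\ \sigma_k=1}(1-y_k).$$

Let LP($\sigma$) be the problem of minimizing $q(\omega)^\top y+Md_\sigma(y)$ over $y\ge0$, subject to the original rows and the *settled cuts of index greater than $i$*, all evaluated at $(\bar x,\omega)$. It is feasible by (A3), and it is bounded below because $d_\sigma\ge0$ on its feasible set. Call its value $g(\sigma)$.

**Descent rule.** Begin with the empty string $\sigma=\emptyset$. While $\sigma$ has length less than $m$ and $g(\sigma h)\le g(\sigma)$ for some $h\in\{0,1\}$, replace $\sigma$ by such an extension $\sigma h$. The rule ends in one of two ways.

* If $\sigma$ reaches length $m$, return an optimal solution $y(\omega)$ of LP($\sigma$).
* If it stops at length $j-1<m$, write $q(\omega)^\top y+Md_\sigma(y)=\pi^\top y+a$. The problems LP($\sigma0$) and LP($\sigma1$) have the same rows $W'y\ge\rho'$, and their dual polyhedra are
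$$\{\lambda\ge0:W'^\top\lambda\le\pi+Me_j\}\quad\text{and}\quad\{\lambda\ge0:W'^\top\lambda\le\pi-Me_j\}. \tag{9}$$
Take optimal vertices $\lambda_0$ and $\lambda_1$. They satisfy (3) with $\mu_0=\mu_1=M$. Return the resulting D² cut of index $j$.

The rule solves at most $2m+1$ LPs. Unlike the feasible set of (5), the polyhedra (9) do not involve $\bar x$.

**Proposition 1** *A cut returned by the descent rule is not a settled cut of $t$. A vector $y(\omega)$ returned by the rule satisfies*

$$q(\omega)^\top y(\omega)+M\sum_{j\le m}\min\{y_j(\omega),1-y_j(\omega)\}\le f_t(\bar x,\omega). \tag{10}$$

*Proof* Suppose a cut is returned. Duality gives $g(\sigma h)=a+\ell_h(\bar x,\omega)$ for $h=0,1$. If the cut were settled at $t$, then LP($\sigma$) would contain the row $\pi^\top y\ge\pi_0(\bar x,\omega)$. This would give $g(\sigma)\ge\min\{g(\sigma0),g(\sigma1)\}$, and the descent would not have stopped.

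If a vector is returned, the left side of (10) is at most $g(\sigma)$, and $g(\sigma)\le g(\emptyset)\le f_t(\bar x,\omega)$. ∎

## 4 A Branch-and-Cut Algorithm

### 4.1 D²-CBAC with the descent rule

**Step 0. Initialization.** Choose $\varepsilon\ge0$ and $M>0$, and set $V=\infty$. The list $\mathcal L$ contains the root, which has region $X$ and the original rows. Give it an initial optimality cut that underestimates the expected recourse on $X$ and makes (8) bounded, such as $\eta\ge\min_PC-c^\top x$.

**Step 1. Termination and selection.** Delete from $\mathcal L$ every node $t$ with $v_t\ge V-\varepsilon$. If $\mathcal L$ is empty, stop and return the incumbent. Otherwise select $t\in\mathcal L$ with least $v_t$, and let $(\bar x,\bar\eta)$ solve its master program.

**Step 2. One D² iteration.**

(i) Apply the descent rule at $\bar x$ to every scenario.

* If some scenario returns a cut, take one such cut. Unless $t$ already has it, append it to all scenario LPs, with right-hand sides $\pi_c$.
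* Otherwise put $z=(\bar x,(y(\omega))_\omega)$. If $D(z)=0$ and $C(z)<V$, make $\bar x$ the incumbent and set $V=C(z)$.

(ii) Solve (6) at $\bar x$ for every scenario. If $(\bar x,\bar\eta)$ violates (7), add (7) to the master program and solve it again.

**Step 3. Branching.** If $t$ has a pending pair, branch on one and replace $t$ in $\mathcal L$ by its two children. If it has none, keep $t$ in $\mathcal L$, and double $M$ if Step 2(ii) added no optimality cut. Go to Step 1.

Apart from the descent rule and its parameter $M$, the differences from [9] are bookkeeping. We start from a master solution, test all open nodes against the global incumbent, and keep a node unsplit when it has nothing left to branch on. Least-bound selection is the rule proposed in [9].

### 4.2 Algorithm convergence

**Lemma 2** *Every node selected in Step 1 has $v_t\le v^*$. If the algorithm stops, then $V\le v^*+\varepsilon$.*

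*Proof* The regions of the open and deleted nodes cover $X$. One of these nodes, say $s$, contains an optimal solution, so $v_s\le v^*$. If $s$ is open, the selected node has $v_t\le v_s$. If $s$ has been deleted, then $V-\varepsilon\le v_s\le v^*$, because $V$ never increases. This proves the second claim. It also completes the first, since a selected node has $v_t<V-\varepsilon$. ∎

**Theorem 1** *Under (A1)–(A4), for every $\varepsilon\ge0$ and every initial $M>0$, the algorithm of Section 4.1 stops after finitely many iterations with a solution of (1) of value at most $v^*+\varepsilon$. For $\varepsilon=0$ this solution is optimal.*

*Proof* The incumbent has value at most $V$, so by Lemma 2 only termination is in question. Suppose that the algorithm runs forever. Each iteration doubles $M$, branches, or adds an optimality cut. We show that each of these happens finitely often.

*Doubling.* In an iteration that doubles $M$, the node has no pending pair. By Proposition 1, every descent therefore returned a vector. Also, $(\bar x,\bar\eta)$ satisfies (7). Using (10), Lemma 2 and Lemma 1, we obtain

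$$C(z)+MD(z)\ \le\ c^\top\bar x+\sum_\omega p_\omega f_t(\bar x,\omega)\ \le\ v_t\ \le\ v^*\ \le\ C(z)+M^*D(z).$$

If $M>M^*$, this forces $D(z)=0$, and hence $V\le C(z)\le v_t$ after Step 2. As $v_t$ is the least bound in $\mathcal L$, the next Step 1 would empty the list. So $M$ is doubled only while $M\le M^*$, and it takes finitely many values.

*Branching.* We show by downward induction on $j=m,\dots,1$ that the run produces finitely many distinct cuts of index $j$. Such a cut is determined by $\omega$, $\sigma$, $M$, the system $W'y\ge\rho'$, and one vertex of each polyhedron in (9). The system consists of the original rows and a set of cuts of index greater than $j$, each having one of its two pieces as right-hand side in each scenario. By the induction hypothesis, which is vacuous for $j=m$, there are finitely many such systems. The other choices are also finite, which completes the induction.

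Let $N$ be the total number of distinct cuts. No pair is branched on twice along a path from the root. The tree thus has depth at most $N|\Omega|$, and there are finitely many branchings.

*Optimality cuts.* Appending a D² cut creates a pending pair and so causes a branching. After the last branching, the finitely many nodes therefore have fixed scenario LPs. Their dual vertices give finitely many cuts (7) for each node. None is added twice to the same node, since a cut is added only when the master solution violates it.

This contradiction proves the theorem. ∎

The same counting shows what remains true for other cut generators, including (5). Suppose that Step 2(i) instead solves (6), and updates the incumbent if all solutions $y(\omega)$ meet the binary restrictions. Suppose that otherwise it produces a D² cut with $\pi^\top y(\omega)<\pi_0(\bar x,\omega)$ for some $\omega$. Such a cut cannot be settled. An iteration that neither branches nor adds an optimality cut then gives $V\le v_t$ and is the last. Hence every such run that produces *finitely many distinct D² cuts* terminates with an $\varepsilon$-optimal solution. So even if the finiteness asserted in [9] is granted, sequential convexification is not needed.

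## 5 Illustrative Numerical Example

Consider the one-scenario problem $\min\{-2x+f(x):0\le x\le\tfrac14\}$, where

$$\begin{aligned}f(x)=\min\ &-4y_2\\ \text{s.t. }\ &y_1-2y_2\ge0,\quad -y_1-2y_2\ge x-1,\quad -y_1\ge-1,\\ &y\ge0,\quad y_1\text{ binary}.\end{aligned} \tag{11}$$

The feasible points of (11) are $(0,0)$, for every $x$, and $(1,0)$, for $x=0$ only. Thus $f\equiv0$, assumptions (A1)–(A4) hold, and $v^*=-\tfrac12$. The LP relaxation has value $x-1$, attained at

$$\hat y(x)=(1-x)\left(\tfrac12,\tfrac14\right).$$

As in the example of [9], we initialize the master program with a lower bound on the recourse cost, here $\eta\ge-1$, and start from its solution.

**Proposition 2** *On this instance, with this initialization and $\varepsilon\le\tfrac12$, D²-CBAC with cuts from (5) never terminates. This holds for every choice of optimal LP solutions, affine minorants, branching pairs, node order and valid upper bounds.*

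*Proof* Call a node *bad* if its region is $[0,\beta]$ with $\beta>0$ and, for all sufficiently small $x\ge0$,

* $\hat y(x)$ satisfies the rows of its scenario LP, and
* $(x,\eta)=(x,x-1)$ satisfies its optimality cuts.

The root is bad. At a bad node, the master objective takes the value $-1-x$ for small $x>0$, whereas it is at least $-1$ at $x=0$. So $v_t<-1$, and every master solution has $\bar x>0$. Every valid upper bound, nodal or global, is at least $-\tfrac12$. A bad node is therefore never fathomed, either by the tests of [9] or by Step 1. It remains to show that processing a bad node leaves a bad node.

A cut is generated only when the LP solution $\bar y$ at $\bar x$ has $0<\bar y_1<1$. Validity at $y=0$ forces $\theta\le0$ in (5). With $s=1/\bar x\ge4$, put the following multipliers on the three original rows, and zero on all other rows:

$$\lambda_0=(\tfrac12,0,0),\quad\mu_0=\tfrac32,\qquad\lambda_1=(0,s,0),\quad\mu_1=s-1.$$

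Then (3) reads $\pi\ge(-1,-1)$ and $\pi\ge(-1,-2s)$, and the pieces are $\ell_0=0$ and $\ell_1=x/\bar x-1$. Thus every $\pi$ with $\|\pi\|_\infty\le1$ is feasible in (5) together with $\theta=0$. Since $\bar y_1>0$, every optimal solution of (5) has $\pi_1=-1$.

For such a $\pi$, let $\rho(x)$ be any affine right-hand side that is valid on a region containing $0$. Validity at $x=0$, $y=(1,0)$ gives

$$\rho(0)\le-1<-\tfrac34\le\pi^\top\hat y(0).$$

By continuity, $\hat y(x)$ satisfies the row for all small $x\ge0$. By weak duality, the next optimality cut is then satisfied by $(x,x-1)$ for all small $x\ge0$. So the node stays bad.

Finally, branching covers $[0,\beta]$ by two closed, possibly empty, intervals. One of them is $[0,\beta']$ with $\beta'>0$. The updated right-hand side is valid there, so the last display applies to it, and this child is bad. ∎

The failure does not depend on supplying the bound $\eta\ge-1$. Omit it and start at $\bar x=\tfrac1{16}$, as Step 0 of [9] permits. The first cut has $\pi_c(0)\le-1$ and $\pi_c(\tfrac14)\le0$, so $\pi_c(\tfrac1{16})\le-\tfrac34<\pi^\top\hat y(\tfrac1{16})$. The LP value is then still $x-1$ near $\bar x$, and the first optimality cut is $\eta\ge x-1$. This implies $\eta\ge-1$, and the proof proceeds as before.

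Now apply the algorithm of Section 4.1 with $\eta\ge-1$, $M=4$ and $\varepsilon=0$.

*Iteration 1.* The master program gives $\bar x=\tfrac14$. We find $g(\emptyset)=-\tfrac34$, $g(0)=0$ and $g(1)=1$, so the descent returns the cut $-4y_2\ge\min\{0,4x\}$. With $\pi_c=0$, the optimality cut is $\eta\ge0$. Branching gives the regions $[0,\tfrac14]$ and $\{0\}$, with bounds $-\tfrac12$ and $0$.

*Iteration 2.* The first child is selected, again with $\bar x=\tfrac14$. The cut is now settled, so $g(\emptyset)=g(0)=0$, and the descent returns $y=(0,0)$. Then $V=-\tfrac12$, both nodes are deleted, and the algorithm returns the optimal solution $x=\tfrac14$.

## 6 Conclusion

Finite convergence of D²-CBAC depends on how the multipliers are chosen. With program (5) it can fail even when the recourse function is constant. With the descent rule and least-bound node selection, it holds for every instance that satisfies (A1)–(A3) and has an optimum. An exact penalty bounds $M$, and the rest of the proof counts dual vertices. We make no claim about the practical efficiency of the descent rule.
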